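# Limits of Compiling Inconsistency Management: Run-Bounded Knowledge and Action Bases with Unrestricted Pick and Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Golog Knowledge and Action Bases (GKABs) evolve a *DL-Lite*$_{\mathcal A}$ ABox through a program, and handle inconsistency through a filter. For a core fragment of Golog, Calvanese, Montali and Santoso compile three repair-based filters into the standard one while preserving run-boundedness, and so obtain decidable verification. We determine how far this extends when Golog's unrestricted pick and recursive procedures are restored. Services remain deterministic, and run-boundedness still counts only the individuals that enter an ABox.

Safety of run-bounded systems remains decidable under the standard and evolution semantics. Under b-repair it is decidable exactly when the TBox makes no role irreflexive. Under c-repair it is decidable exactly when the TBox has no negative inclusions or functionality assertions. Repairs therefore cannot in general be compiled away while preserving run-boundedness. These results follow from one criterion on filters. Over TBoxes without synonyms, the criterion characterizes decidability for all computable, generic filters that leave consistent updates unchanged. With only one of the two constructs, safety is decidable for all such filters. Verification of the $\mu$-calculus is decidable with procedures alone, and undecidable with unrestricted pick alone.

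## 1 Introduction

Knowledge and Action Bases (KABs) [Bagheri Hariri et al., 2013b] describe processes that update a Description Logic ABox and obtain new individuals from external services. Their verification is decidable under *run-boundedness*, which bounds the number of individuals appearing in the ABoxes of a run [Bagheri Hariri et al., 2013a; 2013b]. A standard KAB rejects updates that cause inconsistency, whereas an inconsistency-aware KAB repairs them [Calvanese et al., 2013]. Calvanese, Montali and Santoso [2015] ask whether repairs add expressive power (see also [Santoso, 2016]). They introduce Golog-KABs (GKABs), whose treatment of inconsistency is a parameter called a *filter*, and translate three repair-based filters into the standard one. The translations preserve run-boundedness, which yields their decidability theorem.

These results concern a core fragment of Golog [Levesque et al., 1997]. A footnote in [Calvanese et al., 2015] remarks that the remaining constructs, unrestricted pick among them, can be simulated in the fragment. It does not say whether run-boundedness survives. The question arises already for a process that repeatedly receives an arbitrary identifier, consults a service about it, and records only a Boolean verdict. Such a process is run-bounded, but a simulation that stores the identifiers is not.

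In this paper we consider *full GKABs*, which have Golog's pick over the whole domain and its recursive procedures. We settle the question for run-bounded full GKABs by:

*(i)* Identifying a property of filters, *obliviousness*, that makes safety decidable. For TBoxes without synonyms, safety is undecidable whenever the property fails. Filters are assumed throughout to be computable, generic, and inactive on consistent updates.

*(ii)* Classifying the four semantics of [Calvanese et al., 2015] for every TBox, with or without synonyms.

*(iii)* Exhibiting a GKAB with repairs, whose ABoxes hold at most three individuals per run, that no run-bounded standard GKAB implements.

*(iv)* Showing that this undecidability of safety needs both constructs, and that $\mu$-calculus verification tolerates procedures but not unrestricted pick.

Unrestricted pick is known to cause undecidability when fluents can grow without bound [Claßen et al., 2014]. Over bounded action theories, which have no counterpart of the memory of deterministic services, it admits decidable $\mu$-calculus verification [De Giacomo et al., 2016]. Our upper bound uses the idea of running a system over one universal homogeneous structure, as in [Bojańczyk et al., 2013] and, for pushdown systems, [Clemente and Lasota, 2015]. Our main lower bound ends with a simulation in the tradition of uninterpreted programs [Luckham et al., 1970; Mathur et al., 2019]. What is new is that the treatment of inconsistency decides which of these two settings a GKAB falls into.

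## 2 Preliminaries

We follow the framework of [Calvanese et al., 2015].

### 2.1 *DL-Lite*$_{\mathcal A}$

Let $\Delta$ be a countably infinite set of individuals, used as standard names. An ABox $A$ is a finite set of facts $N(a)$ and $P(a,b)$, and $\mathrm{adom}(A)$ is the set of its individuals. It is *over* $D$ if $\mathrm{adom}(A)\subseteq D$.

Basic roles $R$ have the form $P$ or $P^-$, and basic concepts $B$ the form $N$ or $\exists R$. A TBox $T$ is a finite set of positive and negative inclusions between basic concepts or basic roles, and of assertions $(\mathsf{funct}\ R)$. As usual, functional roles are not specialized, and every concept and role name is satisfiable. ABoxes may use names outside $T$. Consistency and entailment always refer to $T$.

Queries are ECQs, i.e., first-order combinations of unions of conjunctive queries evaluated under certain answers [Calvanese et al., 2007b]. Answers range over $\mathrm{adom}(A)$. We use three standard properties [Calvanese et al., 2007a; 2009].

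- **(D1)** Consistency and ECQ answering are decidable, and commute with permutations of $\Delta$.
- **(D2)** A minimal inconsistent ABox is either a single fact $P(a,a)$, or two facts that share an individual.
- **(D3)** A fact entailed by a consistent ABox is entailed by one of its facts.

Property (D2) follows from the first-order test for inconsistency and the satisfiability of all names. A role name $P$ is *irreflexive* if $\{P(a,a)\}$ is inconsistent. A TBox is *synonym-free* if no two distinct consistent facts entail each other. For example, every TBox without positive inclusions is synonym-free.

### 2.2 Inconsistency Management

An *update* is a triple $\langle A,F^+,F^-\rangle$ of ABoxes, where $A$ is consistent and $F^-\subseteq A$. Its *plain result* is $X=(A\setminus F^-)\cup F^+$. A *filter* $f$ assigns to each update a set of *outcomes*, which are consistent subsets of $X$. We write $\langle A,F^+,F^-,A'\rangle\in f$ if $A'$ is an outcome. The four filters of [Calvanese et al., 2015], building on [Lembo et al., 2010; Calvanese et al., 2010], have the following outcomes.

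- $f_S$ (standard): $X$, provided it is consistent.
- $f_B$ (b-repair): the maximal consistent subsets of $X$.
- $f_C$ (c-repair): the intersection of these subsets.
- $f_E$ (evolution): the maximal consistent subsets of $X$ that contain $F^+$.

**Definition 1.** A filter is *admissible* if it is *(i) computable*: membership in $f$ is decidable; *(ii) generic*: $f$ is closed under permutations of $\Delta$; and *(iii) conservative*: a consistent plain result is the unique outcome of its update. ∎

The four filters above are admissible.

### 2.3 Actions and Services

An action $\alpha(\vec p)$ is a finite set of effects $Q\rightsquigarrow \mathbf{add}\ X^+,\ \mathbf{del}\ X^-$. The terms in $X^+$ and $X^-$ are individuals, parameters, and free variables of the ECQ $Q$. The atoms of $X^+$ may also contain *service calls* $s(\vec t)$ on such terms.

To ground $\alpha(\vec d)$ in an ABox, we instantiate each effect with all answers of its query. This gives a set $\mathrm{ADD}$ of atoms, possibly containing ground calls, and a set $\mathrm{DEL}$ of facts. Services are deterministic: a finite partial function $m$, the *call map*, remembers the results returned so far. We write $\mathit{add}(X)$ and $\mathit{del}(X)$ for the actions that unconditionally add and delete a fixed set $X$.

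### 2.4 Verification Formalism

Properties are formulas of $\mu\mathcal L_A^{\mathrm{EQL}}$:

$$\Phi ::= Q \mid \neg\Phi \mid \Phi_1\wedge\Phi_2 \mid \exists x.\Phi \mid \langle-\rangle\Phi \mid Z \mid \mu Z.\Phi .$$

Here $Q$ is an ECQ, quantifiers range over the individuals of the current ABox, and $Z$ denotes a set of states and occurs positively. We use the usual duals $[-]$ and $\nu$. A *safety* property has the form $\nu Z.(\neg Q\wedge[-]Z)$ with $Q$ boolean. It says that no reachable state satisfies $Q$.

## 3 Full Golog-KABs and Inconsistency

A *full GKAB* $\mathcal G$ consists of a TBox $T$, a consistent initial ABox $A_0$, finitely many actions, finitely many procedure definitions $p(\vec x):=\delta_p$, and a closed main program $\delta_0$. Programs are given by

$$\delta ::= \varepsilon \ \big|\ \alpha(\vec t) \ \big|\ \varphi? \ \big|\ \delta_1;\delta_2 \ \big|\ (\delta_1\,|\,\delta_2) \ \big|\ \delta^* \ \big|\ \pi x.\delta \ \big|\ p(\vec t).$$

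The terms $\vec t$ are program variables or individuals, and $\varphi$ is an ECQ whose free variables are program variables. The free variables of $\delta_p$ are among $\vec x$. A finite set $\Delta_0$ contains all individuals mentioned in $\mathcal G$ and in the property. When discussing $\mathcal G$, we consider only ABoxes in its finite vocabulary.

**Execution Semantics.** A *configuration* is a triple $\langle A,m,\kappa\rangle$. The *continuation* $\kappa$ is a list of subprograms, each with values for its free variables. The initial configuration is $\langle A_0,\emptyset,\delta_0\rangle$. A *silent move* rewrites the first item of $\kappa$ in one of the following ways:

1. $\varepsilon$ is removed, and $\varphi?$ is removed if $\varphi$ holds in $A$;
2. $\delta_1;\delta_2$ is replaced by the two items $\delta_1,\delta_2$;
3. $\delta_1|\delta_2$ is replaced by $\delta_1$ or by $\delta_2$;
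4. $\delta^*$ is removed, or replaced by the two items $\delta,\delta^*$;
5. $\pi x.\delta$ is replaced by $\delta[x/d]$, for any $d\in\Delta$;
6. $p(\vec d)$ is replaced by $\delta_p[\vec x/\vec d]$.

An *action move* removes a first item $\alpha(\vec d)$. It extends $m$ to $m'$ by giving arbitrary results to the new calls in $\mathrm{ADD}$. It then replaces $A$ by an outcome of $\langle A,m'(\mathrm{ADD}),\mathrm{DEL}\cap A\rangle$.

A *transition* consists of finitely many silent moves followed by one action move. Properties are evaluated over the resulting transition system, and a *run* is a path from its initial state. An *execution* of a closed program $\delta$ is a finite sequence of moves starting with continuation $\delta$. It is *complete* if it ends with the empty continuation.

A pick is *guarded* if it has the form $\pi x.(\mathit{live}(x)?;\delta)$, where the ECQ $\mathit{live}(x)$ says that $x$ belongs to $\Delta_0$ or occurs in the current ABox. The core GKABs of [Calvanese et al., 2015] can be written with guarded picks and without procedures, using tests for guards, conditionals and loop exits.

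An *environment* is a total function $I$ from ground calls to $\Delta$. Every run agrees with some environment, and answering all calls according to an environment yields a run. When considering a single run, we may thus fix $I$ and omit the call map. Also, by (D1) and genericity, every permutation fixing $\Delta_0$ pointwise is an automorphism of the transition system.

**Run-Boundedness.** The *history* of a run or execution is the set of individuals occurring in its ABoxes. As in [Calvanese et al., 2015], $\mathcal G$ is *run-bounded* if the histories of its runs have a common finite bound on their size. An individual that never enters an ABox is not counted. Our algorithms are promised that a bound exists, but are not given one.

For finite $D\supseteq\Delta_0$, a *$D$-run* is a finite run with history inside $D$. Its *trace* is its sequence of ABoxes. Its *summary* is the pair formed by its last ABox and its history.

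**Lemma 2.** *Fix an admissible filter. Consider a class of full GKABs for which the set of summaries of $D$-runs is computable from $\mathcal G$ and $D$. For run-bounded $\mathcal G$ in this class, one can compute $D$ such that every finite run is mapped to a $D$-run by a permutation fixing $\Delta_0$. In particular, safety is decidable for such $\mathcal G$.*

*Proof.* From the actions we can compute a bound $r(k)$ on the number of individuals that one action adds to an ABox with at most $k$ individuals outside $\Delta_0$. For $k=0,1,\dots$, let $D_k$ consist of $\Delta_0$ and $k+r(k)$ further individuals. Test whether some $D_k$-run has more than $k$ individuals outside $\Delta_0$ in its history.

If any run exceeds $k$, its shortest prefix that does so has at most $k+r(k)$ such individuals, and can be renamed into a $D_k$-run. So the test is negative exactly when no run exceeds $k$. By run-boundedness this eventually happens, and we return $D_k$. Safety is then decided by evaluating $Q$ on the last ABoxes in the summaries. □

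**Oblivious Filters.** A repair can tell the program something about individuals that it does not keep.

**Example 1.** Let $T=\{\exists P\sqsubseteq\neg\exists P^-\}$, and add $P(s(d),e)$ to the empty ABox. If $s(d)$ returns $e$, the fact is inconsistent, and both b-repair and c-repair leave the ABox empty. Otherwise the fact is kept. A program that continues only on the empty ABox has therefore learned that $s(d)=e$, without adding anything to its history. If the test fails, two individuals enter the history, but the run stops. ∎

**Definition 3.** A *leak* of $f$ consists of ABoxes $A,F,F^-,A'$ and a map $h:\Delta\to\Delta$ such that, for $V=\mathrm{adom}(A)\cup\mathrm{adom}(A')$:

1. $h$ is the identity on $V$ and maps $\Delta\setminus V$ into $\Delta\setminus V$;
2. $\langle A,h(F),F^-,A'\rangle\in f$, but $\langle A,F,F^-,A'\rangle\notin f$.

A filter is *oblivious* if it has no leak. ∎

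Thus an outcome of an oblivious filter never depends on equalities holding between individuals that are absent both before and after the update.

## 4 A Dichotomy for Inconsistency Management

**Theorem 4.** *Let $f$ be an admissible filter for a TBox $T$.*

*(a) If $f$ is oblivious, safety of run-bounded full GKABs over $T$ and $f$ is decidable.*

*(b) If $f$ is not oblivious and $T$ is synonym-free, this problem is undecidable. This holds already with one unary service, tail recursion, and a run bound that depends only on $T$ and $f$.*

We prove the two parts in turn. The algorithm for (a) is uniform in $T$ and in a decision procedure for $f$.

### 4.1 From Oblivious Filters to Pushdown Systems

A run-bounded full GKAB can still hold unboundedly many individuals in its continuation and in its call map. We show that finitely many environments suffice to produce all traces over $D$, and that each of them yields an ordinary pushdown system.

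**Lemma 5.** *If $f$ is admissible and oblivious, the traces of the $D$-runs of a full GKAB $\mathcal G$ form a context-free language, computable from $\mathcal G$ and $D$.*

*Proof.* A *colouring* of a set $W\supseteq D$ assigns a colour in $D\cup\{*\}$ to every call with arguments in $W$. The colour $*$ stands for a result outside $D$.

*Step 1: canonical environments.* Let $\chi_0$ be one of the finitely many colourings of $D$. We extend it to a colouring $\chi$ of a set $U\subseteq\Delta$, with $\Delta\setminus U$ infinite, that has the following *extension property*. Let $W$ be finite with $D\subseteq W\subseteq U$, and let $z$ be a new symbol. Then every colouring of $W\cup\{z\}$ that agrees with $\chi$ on $W$ becomes a restriction of $\chi$ when $z$ is renamed to a suitable element of $U\setminus W$.

The construction is that of the Rado graph. Put $U_0=D$. Obtain $U_{n+1}$ by adding one element for each one-point extension of the colouring of $U_n$, and give colour $*$ to the calls left unspecified. Draw the new elements from a fixed infinite and co-infinite set, and put $U=\bigcup_nU_n$.

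For the calls $c$ over $U$, choose pairwise distinct individuals $g_c\notin U$, and define

$$I_\chi(c)=\begin{cases}\chi(c)&\text{if }\chi(c)\in D,\\ g_c&\text{if }\chi(c)=*.\end{cases}$$

A $D$-run is *canonical* if it follows $I_\chi$ and picks only elements of $U$. Such a run issues only calls over $U$.

*Step 2: every trace of a $D$-run is the trace of a canonical run, for some $\chi_0$.* Take a $D$-run with environment $I$, and let $W$ consist of $D$ and the individuals it picks. Colour a call $c$ over $W$ by $I(c)$ if $I(c)\in D$, and by $*$ otherwise. Let $\chi_0$ be the restriction of this colouring to $D$. Applying the extension property one element at a time gives a colour-preserving injection $e:W\to U$ that is the identity on $D$.

We replay the run under $I_\chi$, picking $e(d)$ in place of $d$, and show that the same ABoxes can be obtained. Since $e$ extends to a permutation fixing $D$, tests and effect queries have the same answers by (D1).

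Consider an action move from $A$ to $A'$ in the given run, with $F^+=I(\mathrm{ADD})$. The replay deletes the same facts $F^-$ of $A$, and adds $F=I_\chi(e(\mathrm{ADD}))$. Define $h$ by

$$h(e(d))=d\quad(d\in W),\qquad h(g_{e(c)})=I(c)\quad(c\text{ a call over }W\text{ of colour }*),$$

and as the identity elsewhere. This is well defined, because $e$ is injective and the $g_c$ are distinct and lie outside $U$. By construction $h(F)=F^+$.

The map $h$ fixes $D$ pointwise and maps $\Delta\setminus D$ into itself. As $A$ and $A'$ are over $D$, it satisfies condition 1 of Definition 3. Since $\langle A,h(F),F^-,A'\rangle\in f$ and $f$ has no leak, $\langle A,F,F^-,A'\rangle\in f$. So the replay can also move to $A'$.

*Step 3: canonical runs are generated by a pushdown system.* Fix $\chi$. Two tuples $\vec d,\vec d'$ over $U$ have the same *type* if some colour-preserving bijection $D\cup\vec d\to D\cup\vec d'$ fixes $D$ pointwise and sends $\vec d$ to $\vec d'$. There are finitely many types of each length. Abstract a continuation item $\delta[\vec x/\vec d]$ to the pair formed by the subprogram $\delta$ and the type of $\vec d$.

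Given the current ABox and the abstraction of the first item, we can compute the possible moves and the abstractions of the items they create:

- For a test, its truth value is determined by (D1).
- For $\varepsilon$, sequence, choice, iteration and procedure call, any new tuples are formed from $\vec d$ and $\Delta_0$. Their types are determined by that of $\vec d$.
- For a pick, the new entry is either an element of $D\cup\vec d$, or a new element with any extension of the colouring. By the extension property, all these options are available for every tuple of the given type.
- For an action, let $e$ witness that $\vec d$ and $\vec d'$ have the same type. Together with $g_c\mapsto g_{e(c)}$, it extends to a permutation that fixes $D$ and maps one update to the other. The outcomes over $D$ are therefore the same by genericity, and they are computable.

Since $\chi$ is fixed, no move changes the type of an item further down the list. The abstraction is thus a bisimulation onto a computable pushdown system, whose control states are the consistent ABoxes over $D$.

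Label each action move by the ABox it produces, and leave silent moves unlabelled. The label sequences of a pushdown system form an effectively context-free language. Prefixing $A_0$ and taking the union over all $\chi_0$ proves the claim. □

*Proof of Theorem 4(a).* The sequences of ABoxes with a given summary form a regular language. Emptiness of its intersection with the language of Lemma 5 is decidable [Hopcroft and Ullman, 1979]. Hence the summaries are computable, and Lemma 2 applies. □

### 4.2 From Counter Machines to Filters with Leaks

We first generalize Example 1. Queries see only entailed facts, so we need a way to recognize the outcome of a leak.

Call a consistent ABox *testable* if its facts can be listed as $\psi_1,\dots,\psi_n$ so that no $\psi_i$ is entailed by $\{\psi_{i+1},\dots,\psi_n\}$. A leak is *testable* if its ABox $A'$ is. The empty ABox is always testable. If $T$ is synonym-free, every consistent ABox is testable: entailment partially orders its facts, and by (D3) it suffices to list each fact before those it entails.

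**Lemma 6.** *Let $f$ be admissible with a testable leak. There are a finite set $C\subseteq\Delta$ and a sequence $\mathit{Link}(x,y)$ of actions and tests, using one unary service $s$, with the following properties. For every environment $I$ and all $d,e\in\Delta$, starting from the empty ABox:*

1. *$\mathit{Link}(d,e)$ has a complete execution iff $I(s(d))=e$ and $e\notin C$;*
2. *every complete execution has history inside $C$ and ends in the empty ABox;*
3. *every execution has at most two individuals outside $C$ in its history.*

*Proof.* Let $A,F,F^-,A',h$ be the leak, and let $V$ be as in Definition 3.

*Reducing to a single equality.* Start from $F$. While the current set contains two distinct individuals with the same image under $h$, replace one by the other. Both lie outside $V$, and the replacement does not change the image of the set under $h$. At the end, $h$ is injective on $V$ together with the remaining individuals, so it agrees there with a permutation. By genericity, $A'$ is an outcome for the final set. It is not an outcome for the initial set, so some replacement turns it into one.

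Renaming the set just before this replacement to $F$, we have distinct $u,v\in\mathrm{adom}(F)\setminus V$ with

$$\langle A,F,F^-,A'\rangle\notin f,\qquad \langle A,F[u/v],F^-,A'\rangle\in f. \tag{1}$$

Put $K=(V\cup\mathrm{adom}(F))\setminus\{u,v\}$.

*Recognizing $A'$.* List $A'$ as $\psi_1,\dots,\psi_n$ according to testability. Let $\mathit{Empty}$ be the ECQ saying that no concept or role of the vocabulary is entailed to have an instance. It holds exactly in the empty ABox. Define

$$\mathit{Check}\ :=\ \psi_1?;\ \mathit{del}(\{\psi_1\});\ \dots;\ \psi_n?;\ \mathit{del}(\{\psi_n\});\ \mathit{Empty}?.$$

Deletions preserve consistency, so the filter applies them unchanged. Hence $\mathit{Check}$ completes from $A'$. Conversely, suppose it completes from an ABox $X$. The last test gives $X\subseteq A'$. At the $i$-th test, the ABox is then a subset of $\{\psi_i,\dots,\psi_n\}$ that entails $\psi_i$, so it contains $\psi_i$. Thus $X=A'$.

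*Testing the equality.* Let the action $\beta(x,y)$ add $F[u/s(x),\,v/y]$ and delete $F^-$. Define

$$\mathit{Probe}(x,y)\ :=\ \mathit{add}(A);\ \beta(x,y);\ \mathit{Check}.$$

Consider $\mathit{Probe}(d,e)$ with $e\notin K$, and put $w=I(s(d))$. The first action produces $A$, by conservativity. We use (1) and genericity in two cases.

- If $w=e$, the facts added by $\beta$ are the image of $F[u/v]$ under a permutation fixing $K$. So $A'$ is an outcome, and the probe can complete.
- If $w\notin K\cup\{e\}$, they are the image of $F$ under such a permutation. So $A'$ is not an outcome, and the probe cannot complete.

All ABoxes met are over $K\cup\{e,w\}$. In a complete execution they are subsets of $A$ or of $A'$, and hence over $K$.

It remains to exclude $w\in K$. By genericity, (1) has a renamed copy whose set $K'$ is disjoint from $K$. Let $\mathit{Probe}'$ be the probe for this copy, put $C=K\cup K'$, and define

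$$\mathit{Link}(x,y)\ :=\ \Big(\bigwedge_{c\in C}y\neq c\Big)?;\ \mathit{Probe}(x,y);\ \mathit{Probe}'(x,y).$$

If both probes complete, then $w\in(K\cup\{e\})\cap(K'\cup\{e\})=\{e\}$. The three properties follow. □

A *counter machine* has counters starting at zero, an initial state $q_0$, a halting state $q_h$, and finitely many instructions $(q,\mathit{op},q')$ with $q\ne q_h$. It may be nondeterministic. An operation increments a counter, decrements a positive counter, tests a counter for zero, or outputs a letter. Halting is undecidable already for two counters. Moreover, every recursively enumerable language is the set of outputs of the halting computations of some counter machine [Minsky, 1967; Hopcroft and Ullman, 1979].

**Lemma 7.** *Let $f$ be admissible with a testable leak. From a counter machine $M$ one can compute a full GKAB $\mathcal G_M$ with one unary service, tail recursion only, and histories of size at most $|C|+3$, such that the following holds for a fixed individual $o$. The machine can halt with output $a_1\cdots a_n$ iff some run of $\mathcal G_M$ reaches $\mathit{Halt}(o)$ and the $\mathit{Out}$-facts in its successive states are exactly $\mathit{Out}_{a_1}(o),\dots,\mathit{Out}_{a_n}(o)$.*

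*Proof.* Choose $o\notin C$, and let $\mathit{Halt}$ and the $\mathit{Out}_a$ be concept names that occur neither in $T$ nor in the leak.

An environment $I$ determines a sequence $d_0=o$, $d_{j+1}=I(s(d_j))$, which we cut before its first element in $C$, if any. The *rank* of $d$ is the least $j$ with $d_j=d$, and is undefined if there is none. Counter values will be represented by ranks. Define the procedure

$$\mathit{Next}(w,x,y):=(w\neq y)?;\ \pi z.\Big(\mathit{Link}(w,z);\ \big((w=x\wedge z=y)?\ \big|\ ((w\neq x)?;\mathit{Next}(z,x,y))\big)\Big).$$

By Lemma 6, $\mathit{Next}(o,d,e)$ walks along $d_0,d_1,\dots$. It completes exactly when the first occurrence of $d$ is immediately followed by the first occurrence of $e$. That is,

$$\mathit{Next}(o,d,e)\text{ can complete}\iff \text{both ranks are defined and }\ \mathrm{rank}(e)=\mathrm{rank}(d)+1. \tag{2}$$

This holds also when the sequence contains repetitions.

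For each state $q\neq q_h$ we introduce a procedure $q(\vec x)$ with one parameter per counter. Its body is the choice among the following programs, one for each instruction $(q,\mathit{op},q')$, and is $\mathit{false}?$ if there is none. Here $\vec x[i/y]$ is $\vec x$ with $y$ in position $i$.

| Operation | Program |
|---|---|
| increment $i$ | $\pi y.(\mathit{Next}(o,x_i,y);\ q'(\vec x[i/y]))$ |
| decrement $i$ | $\pi y.(\mathit{Next}(o,y,x_i);\ q'(\vec x[i/y]))$ |
| test $i$ for zero | $(x_i=o)?;\ q'(\vec x)$ |
| output $a$ | $\mathit{add}(\{\mathit{Out}_a(o)\});\ \mathit{del}(\{\mathit{Out}_a(o)\});\ q'(\vec x)$ |

The body of $q_h(\vec x)$ is $\mathit{add}(\{\mathit{Halt}(o)\})$. The main program is $q_0(o,\dots,o)$, and the initial ABox is empty. All recursive calls are tail calls.

Fix any environment. By (2) and induction, each call $q(\vec d)$ starts on the empty ABox and has arguments of defined rank. The successive pairs of a state and a tuple of ranks form a computation of $M$ with the same output. Conversely, take an environment for which $d_0,d_1,\dots$ is infinite and has no repetitions. Then every natural number is a rank, and by (2) every computation of $M$ is reproduced.

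Finally, actions outside $\mathit{Link}$ mention only $o$. A run leaves $\mathit{Link}$ only by completing it, so it contains at most one incomplete execution of $\mathit{Link}$. By Lemma 6, its history consists of elements of $C\cup\{o\}$ and at most two others. □

*Proof of Theorem 4(b).* Since $T$ is synonym-free, every leak is testable. By Lemma 7, $\mathcal G_M$ is run-bounded, and it avoids $\mathit{Halt}(o)$ iff $M$ cannot halt. □

The continuations of $\mathcal G_M$ have bounded length. So its ABox and its program variables together hold boundedly many individuals at any time, and only the call map grows.

## 5 Limits of the Compilation of Repairs

For the four concrete semantics, no assumption on synonyms is needed.

**Theorem 8.** *Fix any DL-Lite$_{\mathcal A}$ TBox $T$ whose names are satisfiable. Safety of run-bounded full GKABs over $T$ is:*

1. *decidable under $f_S$ and under $f_E$;*
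2. *decidable under $f_B$ iff no role name is irreflexive;*
3. *decidable under $f_C$ iff $T$ has no negative inclusion and no functionality assertion.*

*Proof.* In each case we show that the filter is oblivious, or that it has a leak with $A'=\emptyset$. Such a leak is testable, so Theorem 4(a) or Lemma 7 applies. Let $h$ and $V$ be as in condition 1 of Definition 3, and observe:

$$\text{if a fact } h(\psi)\text{ is over }V,\text{ then }h(\psi)=\psi. \tag{3}$$

*Case 1.* Under $f_S$ and $f_E$, every outcome contains all added facts. So $\langle A,h(F),F^-,A'\rangle\in f$ implies that $h(F)$ is over $V$. By (3), $h(F)=F$, and there is no leak.

*Case 2.* Suppose $P$ is irreflexive. Take $A=F^-=A'=\emptyset$ and $F=\{P(u,v)\}$ with $u\ne v$, and let $h$ identify $u$ with $v$. The only b-repair of $h(F)$ is $\emptyset$. By (D2), $F$ is consistent, so it is its own only b-repair. This is a leak.

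Now suppose no role name is irreflexive. Put $X=(A\setminus F^-)\cup F$, and let $A'$ be a b-repair of $h(X)=(A\setminus F^-)\cup h(F)$. We show that $A'$ is a b-repair of $X$. By (3), $A'\subseteq X$.

For maximality, take $\psi\in X\setminus A'$. By (3), $h(\psi)\notin A'$, so $A'\cup\{h(\psi)\}$ is inconsistent. Every single fact is consistent. Hence (D2) gives $\psi'\in A'$ that conflicts with $h(\psi)$ and shares an individual with it. This individual lies in $V$, so $\psi$ has at most one individual outside $V$. Therefore $h$ is injective on $V\cup\mathrm{adom}(\{\psi\})$, and $\{\psi',\psi\}$ is inconsistent by (D1). Thus $A'$ is maximal in $X$, and $f_B$ is oblivious.

*Case 3.* If $T$ has no negative inclusion and no functionality assertion, every ABox is consistent, so $f_C=f_S$.

Otherwise there is an inconsistent ABox, and hence a minimal one, $Y$. Its c-repair is empty, since removing any one fact gives a b-repair. Obtain $F$ from $Y$ by filling all argument positions with pairwise distinct individuals, and choose $h$ with $h(F)=Y$. The set $F$ is nonempty, and consistent by (D2), so its c-repair is not empty. With $A=F^-=A'=\emptyset$ this is a leak. □

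Theorem 8 already excludes computable translations from repairs to the standard semantics that preserve run-boundedness and map safety properties to safety properties. We now show that a suitable target system need not exist at all.

An *observer* consists of finitely many boolean ECQs and a finite-state transducer with accepting states. The transducer reads the truth values of the queries along a finite run. The *observed language* is the set of its outputs on accepted runs. We say that $\mathcal G'$ *implements* $\mathcal G$ if every language observed in $\mathcal G$ is observed in $\mathcal G'$, possibly by another observer.

This is a weak requirement. It holds if the runs of $\mathcal G$ are those of $\mathcal G'$ with intermediate states skipped, a finite automaton can detect these states, and each query about $\mathcal G$ has a counterpart about $\mathcal G'$. The translations of [Calvanese et al., 2015] follow this pattern, detecting intermediate states by a marker or by counting steps.

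**Theorem 9.** *Let $T=\{\exists P\sqsubseteq\neg\exists P^-\}$. Under both $f_B$ and $f_C$, every recursively enumerable language is observed in some full GKAB over $T$ with histories of size at most three. Under $f_S$ and $f_E$, and over any TBox, every language observed in a run-bounded full GKAB is context-free.*

*Hence some run-bounded full GKAB with b-repair or c-repair is implemented by no run-bounded full GKAB with the standard or evolution semantics.*

*Proof.* The leak $F=\{P(u,v)\}$ is common to $f_B$ and $f_C$, and gives $C=\emptyset$. Apply Lemma 7, with the observer that outputs $a$ on reading $\mathit{Out}_a(o)$ and accepts on reading $\mathit{Halt}(o)$.

The filters $f_S$ and $f_E$ are oblivious. Include the individuals of the observer's queries in $\Delta_0$. By Lemmas 2 and 5, there is a $D$ such that every finite run gives the same truth values as some $D$-run, and the traces of $D$-runs are context-free. Context-free languages are closed under finite-state transductions [Hopcroft and Ullman, 1979].

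For the last claim, take the language $\{a^nb^nc^n\mid n\geq0\}$. □

## 6 From Core to Full Golog

We finally add the two constructs one at a time. Unrestricted pick alone already defeats $\mu$-calculus verification, even when no inconsistency ever arises.

**Theorem 10.** *For every TBox and admissible filter, there is a fixed full GKAB without procedures, with two unary services and histories of size at most three, for which verification of $\mu\mathcal L_A^{\mathrm{EQL}}$ is undecidable. This holds for quantifier-free formulas.*

*Proof.* A branching-time formula can see whether a call has been issued, because an unissued call still has several possible results. We use this to represent counters by sets of names, as is done for history-register automata [Grigore and Tzevelekos, 2016].

Let $L$ and $N$ be concept names outside $T$, and let $\Delta_0=\{0,1\}$ and $A_0=\emptyset$. The action $\mathit{clear}$ deletes all $L$-facts and $N$-facts. The action $\mathit{ask}_s(x)$ adds $L(s(x))$, and $\mathit{ask}_t(x)$ adds $N(t(x))$. The program is

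$$\Big(\pi x.\big(\mathit{clear};\ (\mathit{ask}_s(x)\,|\,\mathit{ask}_t(x));\ (L(0)\vee L(1)\vee N(0)\vee N(1))?\big)\Big)^* .$$

All updates are consistent. A run stops at its first result outside $\{0,1\}$, so its history has at most three elements.

Call a state *idle* if it is initial or has just received a result in $\{0,1\}$. An idle state has one successor for each $d\in\Delta$. This successor has the same call map and is about to ask for $s(d)$ or $t(d)$. For $i\in\{0,1\}$, put

$$\mathit{new}_s=\langle-\rangle L(0)\wedge\langle-\rangle L(1),\qquad \mathit{new}_t=\langle-\rangle N(0)\wedge\langle-\rangle N(1),$$
$$\mathit{tok}_i=\langle-\rangle L(i)\wedge\neg\mathit{new}_s\wedge\mathit{new}_t .$$

At the successor for $d$, the first two formulas say that $s(d)\notin\mathrm{dom}(m)$ and $t(d)\notin\mathrm{dom}(m)$, respectively. The third says that $d$ is counted by

$$n_i(m)=\big|\{d\mid m(s(d))=i\ \text{ and }\ t(d)\notin\mathrm{dom}(m)\}\big|.$$

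Translate the operations on two counters, numbered $0$ and $1$, as follows:

$$\begin{aligned}
\mathit{Inc}_i(Z)&=\langle-\rangle\big(\mathit{new}_s\wedge\mathit{new}_t\wedge\langle-\rangle(L(i)\wedge Z)\big),\\
\mathit{Dec}_i(Z)&=\langle-\rangle\big(\mathit{tok}_i\wedge\langle-\rangle(N(0)\wedge Z)\big),\\
\mathit{Zero}_i(Z)&=([-]\neg\mathit{tok}_i)\wedge Z.
\end{aligned}$$

Consider an idle state. A two-step path of the kind required by $\mathit{Inc}_i$ always exists, since $m$ is finite, and every such path increases $n_i$ by one. A path of the kind required by $\mathit{Dec}_i$ exists iff $n_i>0$, and every such path decreases $n_i$ by one. Both kinds end in an idle state and leave the other counter unchanged. Finally, $[-]\neg\mathit{tok}_i$ holds iff $n_i=0$.

Given a two-counter machine without output, form the equations

$$Z_{q_h}=\mathit{true},\qquad Z_q=\bigvee_{(q,\mathit{op},q')}\mathit{op}(Z_{q'})\quad(q\neq q_h).$$

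An idle state belongs to $Z_q$ in the least solution iff the machine can halt from $(q,n_0,n_1)$. One direction is by induction on approximants, and the other by induction on the length of a halting computation. The usual elimination of simultaneous fixpoints expresses $Z_{q_0}$ as a closed formula. It holds in the initial state iff the machine can halt. □

The remaining cases are decidable for every admissible filter. Their proofs are given in the Appendix.

**Theorem 11.** *For every admissible filter, safety is decidable for run-bounded full GKABs without procedures.*

**Theorem 12.** *For every admissible filter, verification of $\mu\mathcal L_A^{\mathrm{EQL}}$ is decidable for run-bounded full GKABs whose picks are all guarded, even with recursive procedures.*

## 7 Conclusion

The equivalence between run-bounded GKABs with and without repairs depends on the restriction to core Golog. With unrestricted pick and recursion, a repair can check equalities between individuals that it then discards, and this suffices for arbitrary computation within a fixed run bound. The evolution semantics keeps all new facts, and so cannot be used in this way.

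The table summarizes verification of run-bounded systems over a TBox with an irreflexive role. The first row is the setting of [Calvanese et al., 2015].

| Picks | Procedures | Safety, $f_S$ and $f_E$ | Safety, $f_B$ and $f_C$ | $\mu\mathcal L_A^{\mathrm{EQL}}$, all four filters |
|---|---|---|---|---|
| guarded | no | decidable | decidable | decidable |
| guarded | yes | decidable | decidable | decidable |
| unrestricted | no | decidable | decidable | undecidable |
| unrestricted | yes | decidable | undecidable | undecidable |

We leave open the complexity of the decidable cases when a run bound is supplied. For TBoxes with synonyms, we also leave open the status of filters that have leaks but no testable one. None of the four semantics above is of this kind.

## A From Procedure-Free GKABs to Short Executions

**Proof of Theorem 11.** By Lemma 2, it suffices to compute the summaries of $D$-runs. Let $n$ be the number of pairs $(A,H)$ with $A$ an ABox over $D$ and $H\subseteq D$. Along an execution, such a pair records the current ABox and the history so far. Put $\ell(\delta)=1$ for $\varepsilon$, actions and tests, and

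$$\ell(\delta_1;\delta_2)=\ell(\delta_1|\delta_2)=1+\ell(\delta_1)+\ell(\delta_2),$$
$$\ell(\pi x.\delta)=1+\ell(\delta),\qquad \ell(\delta^*)=1+n\,(1+\ell(\delta)).$$

Fix an environment. We claim that if an execution of a closed program $\delta$ leads from one pair to another, then so does one with at most $\ell(\delta)$ moves, which is complete if the given one is.

The proof is by induction on the size of $\delta$. For sequence, choice and pick, we shorten the executions of the components. For $\delta^*$, all rounds start with the same continuation. If two rounds start with the same pair, we remove the part between them. The rest remains an execution, because the environment is fixed. At most $n$ rounds are left, the last possibly incomplete, and each is shortened by induction.

So every summary is attained within $\ell(\delta_0)$ moves. Executions of this length can be enumerated up to permutations fixing $D$. For each picked value and each new service result in turn, it suffices to try the elements of $D$, the individuals used so far, and one new individual. □

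## B From Guarded GKABs to Pushdown Systems

**Proof of Theorem 12.** We restrict service results to a finite pool, in the spirit of the abstractions in [Bagheri Hariri et al., 2013a], and keep the continuation as a stack.

Merge each guarded pick with its test into one silent move. This does not change the transitions. Put $E(m)=\Delta_0\cup\mathrm{ran}(m)$. By induction on moves, every reachable configuration $\langle A,m,\kappa\rangle$ has two properties:

- all its individuals lie in $E(m)$;
- all individuals in $\kappa$, and all arguments of calls issued so far, lie in $\Delta_0$ or in the history.

For $r\geq0$, let $\Omega_r$ consist of $\Delta_0$ and $r$ further individuals. Let $\mathcal P_r$ be the restriction of the configuration graph to the configurations with $|\mathrm{dom}(m)|\leq r$ and all individuals in $\Omega_r$. It is a computable pushdown system with control states $(A,m)$.

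Say that $r$ *overflows* if some reachable configuration of $\mathcal P_r$ starts with an action whose calls, together with $\mathrm{dom}(m)$, number more than $r$. This is a pushdown reachability question, and hence decidable. If $b$ is a run bound, the arguments of all these calls come from a set of at most $b+|\Delta_0|$ individuals. So no sufficiently large $r$ overflows, and we can find an $r$ that does not.

Let $\sigma$ be a reachable state of $\mathcal P_r$ with call map $m$, and let $\tau$ be a successor of $\sigma$ in $\mathcal G$. The silent moves of this transition stay in $\mathcal P_r$, so the call map of $\tau$ has at most $r$ entries. Its values outside $E(m)$ can therefore be renamed injectively into $\Omega_r\setminus E(m)$. Hence:

$$\text{some permutation fixing }E(m)\text{ pointwise maps }\tau\text{ to a successor of }\sigma\text{ in }\mathcal P_r. \tag{4}$$

We claim that every formula, under a valuation of its individual variables in $E(m)$, has the same truth value at $\sigma$ in $\mathcal G$ and in the transition system of $\mathcal P_r$. Unfold fixpoints into their ordinal approximants, far enough for both systems, and argue by induction on the resulting infinitary formula. Queries and Boolean connectives are immediate. Quantifiers range over $\mathrm{adom}(A)\subseteq E(m)$. For $\langle-\rangle$, note that $E(m)$ only grows along transitions. A witness in $\mathcal P_r$ is then a witness in $\mathcal G$ by induction. A witness in $\mathcal G$ is moved into $\mathcal P_r$ by (4), through an automorphism that fixes the valuation, and induction applies again.

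It remains to evaluate the property on $\mathcal P_r$. Replace each $\exists x.\Phi$ by the disjunction, over $d\in\Omega_r$, of "$d\in\mathrm{adom}(A)$" conjoined with $\Phi[x/d]$. All atoms are now computable properties of control states. Replace each $\langle-\rangle\Phi$ by

$$\mu Y.(\langle\mathit{silent}\rangle Y\vee\langle\mathit{action}\rangle\Phi),$$

with $Y$ fresh. The result is a formula of the propositional $\mu$-calculus, whose model checking over pushdown systems is decidable [Walukiewicz, 2001]. □
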